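# Causal Unit Selection on Bounded-Width Models in Time Polynomial in the Smallest Deterministic Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal causal units can be read off an arithmetic circuit that is deterministic on the unit variables. Compilers for such circuits may take exponential time even on models of small treewidth, and their failure does not show that no small circuit exists. We determine when a small circuit exists, and show how to find one, for causal models with rational parameters whose treewidth, domain sizes and number of objective components are bounded by constants. Up to a polynomial in itself and the input length, the minimum size of a deterministic circuit for the objective equals the number of primes that occur in the objective's values. We give a compiler that produces a deterministic, decomposable and smooth circuit, and hence an optimal unit, in time polynomial in the input length and this minimum size. The minimum is over circuits of every structure. The degree of the polynomial depends on the constants and is large. Under the same restrictions, we characterize when the quotient of two marginals has a small circuit, and show that small circuits for both a quotient and its reciprocal force a small deterministic one. We also exhibit models on which the compiler takes polynomial time while every decision circuit has exponential size.

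## 1 Introduction

A causal model answers questions about what is observed, what an intervention would bring about, and what would have happened under an intervention that was not made (Pearl 2000). The *unit selection problem* of Li and Pearl (2019) turns these questions into an optimization task. A unit, such as a customer or a policy, is an instantiation $\mathbf u$ of designated variables $\mathbf U$. It is scored by a weighted sum of counterfactual probabilities, and one seeks a unit with the highest score.

Huang and Darwiche (2023) reduced this task, for fully specified models, to *Reverse-MAP* (R-MAP), which maximizes a quotient of two marginals. Their algorithm is exponential in the constrained treewidth, which can be linear in the number of variables when the ordinary treewidth is constant. Huang and Darwiche (2024) then showed that R-MAP takes linear time on an arithmetic circuit (AC) that is *$\mathbf U$-deterministic*, since determinism allows one to divide two circuits parameter by parameter.

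This moves the whole cost into compilation, and raises three questions. Which objectives have small deterministic circuits? Can such a circuit be found whenever it exists? And is determinism needed for division, or only for one way of carrying it out? Earlier work gives sufficient conditions and worst-case hardness results (Choi and Darwiche 2017; Vergari et al. 2021; Wang and Kwiatkowska 2023), which do not settle these questions for a given model. Bounded treewidth does not make them easy: MAP is NP-hard on binary polytrees, although it can be approximated when treewidth and domain sizes are bounded (de Campos 2011).

We answer all three questions for inputs of bounded *width* with rational parameters. This class includes the causal models whose treewidth, domain sizes and number of objective components are bounded. The answers rest on the *multiplicative rank* $m$ of the objective, which is, up to a polynomial factor, the number of primes in the numerators and denominators of its values. For inputs of length $\ell$ and fixed width, we prove the following.

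1. Every deterministic circuit for the objective has size at least $m$, and one of size polynomial in $\ell+m$ exists.
2. Such a circuit can be compiled in time polynomial in $\ell+m$. One algorithm is therefore within a polynomial of every method that builds a $\mathbf U$-deterministic circuit, whatever variable orders or local structure that method uses.
3. If the objective and its reciprocal both have division-free circuits of polynomial bit length, then the objective has a deterministic circuit of polynomial size.

The closest earlier results come from automata theory. Extending a theorem of Pólya (1921), Bell and Smertnig (2021) proved that three properties of a weighted automaton over $\mathbb Q$ are equivalent: its values involve finitely many primes, it has an unambiguous equivalent, and its pointwise reciprocal is again computed by an automaton. Algorithms were developed by Benalioua, Lhote, and Reynier (2024) and Guttenberg et al. (2026). We borrow from this work the use of invariant unions of subspaces, traversed forward and backward.

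That theorem concerns one automaton on words of all lengths. A single finite model always involves finitely many primes, so here the issue is to obtain polynomial bounds. General estimates for unit equations, the tool of Bell and Smertnig, are exponential in $m$ (Evertse, Schlickewei, and Schmidt 2002). Polynomial bounds in terms of multiplicative rank were recently obtained for cosines between planar directions by Lu (2026), following the solution of a problem of Erdős and Turán. Our argument is different. It uses a determinant estimate in the style of Bombieri and Pila (1989).

We begin by reviewing the reduction to R-MAP and defining the circuits that we take as input. We then introduce multiplicative rank and state the main theorem. Its proof has an arithmetic part and an algorithmic part, which occupy the next two sections. We follow with the results on division, give some separations and limits, and conclude.

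## 2 Unit Selection as a Quotient of Two Factors

Consider a structural causal model (SCM) with unit variables $\mathbf U\neq\emptyset$ and an objective with $c$ components,

$$L(\mathbf u)=\sum_{i=1}^{c} w_i\,\Pr(\mathbf y^i_{\mathbf x^i},\mathbf w^i_{\mathbf v^i}\mid \mathbf e^i,\mathbf u).\tag{1}$$

The weights are nonnegative rationals that sum to one. The benefit function of Li and Pearl takes this form after adding a constant and rescaling.

**Objective Model.** Huang and Darwiche (2023; 2024) construct an *objective model* and evidence $\mathbf e_1,\mathbf e_2$ such that $L(\mathbf u)=\Pr(\mathbf e_1\mid\mathbf u,\mathbf e_2)$ in that model. It has at most $3c$ copies of each variable and a mixture node with $c$ states. It may also have one auxiliary child per unit variable, which forces the copies of that variable to agree.

If the SCM has treewidth $w$, the objective model has treewidth at most $(3c+1)(w+1)$. To see this, replace each variable in a tree decomposition by its copies and its auxiliary child, and add the mixture node to every bag. This is the copying argument of Han, Chen, and Darwiche (2022).

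**Reverse-MAP.** The task is now to maximize $h=f/g$, where

$$f(\mathbf u)=\Pr(\mathbf u,\mathbf e_1,\mathbf e_2),\qquad g(\mathbf u)=\Pr(\mathbf u,\mathbf e_2).$$

We follow the convention $0/0=0$. The *reciprocal* $h^\dagger$ equals $1/h$ where $h>0$ and is zero elsewhere.

## 3 Basics of Arithmetic and Vector Circuits

An AC is built by sums and products from indicators $\lambda_x$ and nonnegative parameters (Darwiche 2003). It is *decomposable* if the children of each product mention disjoint variables, and *smooth* if the children of each sum mention the same variables. It is *deterministic* if each sum has at most one nonzero child under each complete instantiation. With these three properties, the factor computed by an AC can be maximized in one pass by replacing sums with maxima (Chan and Darwiche 2006).

A decomposable and smooth AC for an entire model is *$\mathbf U$-deterministic* if each sum that mentions a unit variable has at most one nonzero child under each input $\mathbf u$.

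Our input is a more permissive circuit. It branches deterministically on the unit variables, but its gates carry vectors, which hold the remaining uncertainty about hidden variables.

**Definition 1 (Vector circuit).** A *vector circuit* is a rooted directed acyclic graph of gates. Each gate $n$ has a nonempty scope, which is $\mathbf U$ at the root, and *accepts* a nonempty set $\mathcal X_n$ of instantiations of its scope.

- An *input gate* has one variable in its scope and lists the values it accepts.
- An *inner gate* has a list of *elements*. An element is a pair of gates $(n_1,n_2)$ whose scopes partition the scope of $n$. The sets $\mathcal X_{n_1}\times\mathcal X_{n_2}$ of the different elements are disjoint, and their union is $\mathcal X_n$.

A *parametrization of width $r$* gives a vector $f_n(x)\in\mathbb N^r$ for each value $x$ accepted by an input gate $n$. It also gives each element a bilinear map $\mu:\mathbb Q^r\times\mathbb Q^r\to\mathbb Q^r$ with nonnegative integer coefficients. On the instantiations of that element,

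$$f_n(x_1x_2)=\mu\big(f_{n_1}(x_1),f_{n_2}(x_2)\big).$$

The computed factor $f$ is the first coordinate at the root, and is zero on units that the root does not accept.

**Definition 2 (Instance).** An *instance of width $r$* is a vector circuit with two parametrizations of width $r$. They compute factors $f$ and $g$ such that $f(\mathbf u)>0$ implies $g(\mathbf u)>0$. The *objective* is $h=f/g$. The *length* $\ell\ge\max(2,r)$ is the number of bits in the description of the instance.

Width one corresponds to the setting of Huang and Darwiche (2024), with one deterministic structure and two scalar parametrizations. Branching on unit variables does not increase the width, so models of large treewidth may also yield instances of small width. Models of small treewidth always do.

**Proposition 1.** *Fix $w$ and $d$. An R-MAP query on a Bayesian network with rational parameters, treewidth at most $w$ and at most $d$ values per variable can be converted in polynomial time into an instance of width $d^{w+1}$ with the same objective.*

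*Proof.* Scale each conditional probability table to integers, which does not change $f/g$. Add one indicator factor for each unit variable. From a tree decomposition (Bodlaender 1996), place the factors at the leaves of a binary tree in which each subtree shares at most $w+1$ variables with the rest (Darwiche 2009).

The message of a subtree is the product of its factors with the unshared variables summed out. It has at most $d^{w+1}$ entries and is bilinear in the messages of the two children. Subtrees without unit indicators have constant messages, which we absorb into the neighboring vectors or maps. After padding with zeros, we obtain a vector circuit with one element per inner gate. The two parametrizations come from zeroing the table entries that contradict $\mathbf e_1\mathbf e_2$ and $\mathbf e_2$, respectively. ∎

**Contexts.** A *context* of gate $n$ is a path from the root to $n$. Each step chooses an element, moves to one of its gates, and fixes an instantiation accepted by the other. Let $\mathcal Y_n$ be the set of contexts of $n$. The root has one context, the empty path.

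Any $x\in\mathcal X_n$ and $y\in\mathcal Y_n$ together specify a unit, so $f,g,h,h^\dagger$ define matrices on $\mathcal X_n\times\mathcal Y_n$. Since elements accept disjoint sets, the evaluation of this unit follows the path $y$, and it is linear in the vector at $n$. Hence there are *context vectors* $f^n(y),g^n(y)\in\mathbb N^r$ with

$$f(x,y)=\langle f_n(x),f^n(y)\rangle,\qquad g(x,y)=\langle g_n(x),g^n(y)\rangle.\tag{2}$$

If $(n_1,n_2)$ is an element of $n$, then $x_2\in\mathcal X_{n_2}$ and $y\in\mathcal Y_n$ form a context $x_2y$ of $n_1$. Its vector $f^{n_1}(x_2y)$ is a bilinear function of $f_{n_2}(x_2)$ and $f^n(y)$ with nonnegative coefficients. The same holds for $g$, and with the two gates exchanged.

We use two facts repeatedly. First, $h(x,y)>0$ exactly when the supports of $f_n(x)$ and $f^n(y)$ intersect. Second, all values and vector entries in (2) are at most $2^\ell$. Indeed, an evaluation uses each input vector and each map at most once, so these numbers are bounded by the product of $1+\theta$ over all coefficients $\theta$ of the instance.

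## 4 Measuring Circuits by Multiplicative Rank

**Definition 3.** The *multiplicative rank* $m$ of $h$ is the dimension over $\mathbb Q$ of the span of $\{\log h(\mathbf u):h(\mathbf u)>0\}$.

Let $\omega$ be the number of primes that divide the numerator or denominator of some positive value of $h$, written in lowest terms. Then

$$m\le\omega\le 2\ell m.\tag{3}$$

The first inequality is immediate. For the second, choose $m$ values whose logarithms form a basis. Every positive value has a positive power that is a product of integer powers of these, so it involves no other primes. Each chosen value involves at most $2\ell$ primes.

Circuits that support maximization by the usual traversal cannot be much smaller than $m$. This is the easy direction of Pólya's theorem.

**Proposition 2.** *We have $m\le 2s$ if there is a circuit with $s$ nodes and nonnegative real parameters of one of these kinds:*

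1. *a deterministic AC that computes $h$;*
2. *a circuit of maxima and products that computes $h$;*
3. *a $\mathbf U$-deterministic AC for a model in which $h(\mathbf u)=\Pr(\mathbf e_1\mid\mathbf u,\mathbf e_2)$.*

*In the first two cases, $m\le s$.*

*Proof.* In the first two cases, every positive value is a product of parameters. In the third, setting more indicators to zero cannot make a zero node positive. So for fixed evidence $\mathbf e$, every positive $\Pr(\mathbf u,\mathbf e)$ is a product of values of nodes that do not mention $\mathbf U$. These values do not depend on $\mathbf u$. The two choices of evidence give at most $2s$ such numbers. ∎

Our main result is that this bound can be met constructively, up to a polynomial.

**Theorem 1.** *Given an instance of width $r$ and length $\ell$, one can compute a deterministic, decomposable and smooth AC for its objective $h$, together with a unit that maximizes $h$, in time $(\ell+m)^{O(r^6)}$. The AC has rational parameters and size $(\ell+m)^{O(r^4)}$. The algorithm uses no randomness and is not given $m$.*

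Combining the theorem with Propositions 1 and 2 gives the guarantee for unit selection.

**Corollary 1.** *Fix $w,d,c$. Consider an SCM with rational parameters, treewidth at most $w$ and at most $d$ values per variable, and an objective of the form (1) with at most $c$ components. Let $s$ be the smallest size of any circuit of the three kinds in Proposition 2. A deterministic, decomposable and smooth AC for the objective, and an optimal unit, can be computed in time polynomial in the input length and $s$.*

The circuit of size $s$ need not follow any tree decomposition of the model, and the algorithm never sees it. The objective may also take exponentially many values when $m$ is small, as Proposition 3 will show.

## 5 From Few Primes to Few Rank-One Blocks

Fix a gate $n$. We show that the matrix $h$ on $\mathcal X_n\times\mathcal Y_n$ splits into a small grid of blocks, each of rank at most one. The first step bounds the ranks of $h$ and $h^\dagger$. Each of these matrices is extremely close to a matrix of low rank, and a small common denominator forces its own rank to be low.

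**Lemma 1.** *Let $F(x,y)=\langle a(x),b(y)\rangle$ and $G(x,y)=\langle a'(x),b'(y)\rangle$, with all vectors in $\mathbb N^r$. Suppose that the entries of $F$ and of the vectors $a'(x)$ are at most $2^\ell$, where $\ell\ge\max(2,r)$. Let $Q=F/G$ where $G>0$, and $Q=0$ elsewhere. If $DQ$ is an integer matrix for a positive integer $D$, then*

$$\operatorname{rank}Q\le(\ell+\log_2D)^{O(r)}.$$

*Proof.* Round each positive entry of $a'(x)$ up to a power of two, and group the rows by the rounded vector $\bar a$. There are at most $(\ell+2)^r$ groups, so it suffices to bound the rank within one group. There we can write $a'_i(x)=\bar a_i(1-z_i(x))$ with $0\le z_i(x)\le 1/2$.

Put $\bar G(y)=\langle\bar a,b'(y)\rangle$. Columns with $\bar G(y)=0$ vanish on the group and can be removed. For the others, $\bar G(y)\ge1$, and the numbers $\pi_i(y)=\bar a_ib'_i(y)/\bar G(y)$ form a probability vector. Thus $G=\bar G\,(1-\langle z,\pi\rangle)$ and

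$$Q(x,y)=\frac{F(x,y)}{\bar G(y)}\sum_{j\ge0}\langle z(x),\pi(y)\rangle^j .$$

Let $t=\ell+\lceil\log_2D\rceil$ and $K=16t^2$. Keeping only the terms with $j<K$ changes each entry by at most $2^{\ell+1-K}$. The truncated sum involves at most $K^r$ monomials in $z(x)$, so the truncated matrix has rank at most $\rho=rK^r$.

Take any $2\rho\times2\rho$ submatrix $S$ of $DQ$ within the group. Its entries are at most $2^t$, so all its singular values are at most $2\rho\,2^t$. It lies within operator norm $2\rho\,2^{t+1-K}$ of a matrix of rank at most $\rho$, so its last $\rho$ singular values are at most that number. Therefore

$$|\det S|\le\big(8\rho^2\,2^{2t-K}\big)^{\rho}.$$

Since $r\le t$ and $t\ge2$,

$$\log_2(8\rho^22^{2t})=3+2\log_2r+2r\log_2K+2t\le 3+12t+4t^2<K.$$

So $|\det S|<1$. As $\det S$ is an integer, it is zero. The rank within the group is thus less than $2\rho=t^{O(r)}$. ∎

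Every prime power in a numerator or denominator of a positive value of $h$ is at most $2^\ell$. By (3), each of $h$ and $h^\dagger$ has a common denominator $D$ with $\log_2D\le\ell\omega\le2\ell^2m$. We apply Lemma 1 to $(F,G)=(f,g)$ and to $(F,G)=(g,f)$. It shows that, at every gate, both $h$ and $h^\dagger$ have rank at most

$$R=(\ell+m)^{O(r)}.\tag{4}$$

The second step uses two classical facts about complex varieties.

- *Bézout's inequality* (Heintz and Schnorr 1980). The common zero set in $\mathbb C^k$ of any family of polynomials of degree at most $e$, where $e\ge1$, has at most $e^k$ irreducible components.
- *Rosenlicht's theorem* (Rosenlicht 1961). If $Z$ and $Z'$ are irreducible varieties, then every invertible regular function on $Z\times Z'$ is the product of a function on $Z$ and a function on $Z'$.

**Lemma 2.** *Suppose $h$ and $h^\dagger$ have rank at most $R$ on $\mathcal X_n\times\mathcal Y_n$, where $R\ge1$. Then $\mathcal X_n$ and $\mathcal Y_n$ can each be partitioned into at most $N_0=2^r(2R)^{2r}$ classes such that, on every pair of classes, $h$ is either identically zero or positive of rank one.*

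*Proof.* Assume the matrix $h$ is nonzero. Choosing a maximal nonsingular submatrix gives

$$h(x,y)=\alpha(x)^{\top}M\beta(y),$$

where $M$ is its inverse. Here $\alpha(x)$ lists the entries of row $x$ in at most $R$ fixed columns, and $\beta(y)$ lists the entries of column $y$ in at most $R$ fixed rows. In the same way, write $h^\dagger(x,y)=\gamma(x)^{\top}M'\delta(y)$.

Group the rows by the support $\sigma$ of $f_n(x)$, and associate with row $x$ the point $(f_n(x),g_n(x))\in\mathbb C^{2r}$. By (2), each coordinate of $\alpha$ or $\gamma$ is either zero throughout the group or a ratio of two linear forms in this point. In the latter case, the denominator is nonzero throughout the group. Let $q$ be the product of these denominators, of which there are at most $2R$. The same formulas extend $\alpha$ and $\gamma$ to regular functions on $\{q\ne0\}$.

Let $Z_\sigma$ be the set of points of $\{q\ne0\}$ at which $\alpha\otimes\gamma$ lies in the complex affine hull of

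$$\{\alpha(x)\otimes\gamma(x): x\text{ in the group}\}.$$

It contains the points of all rows in the group. After multiplication by $q$, the equations of the affine hull become polynomials of degree at most $2R$. Since $Z_\sigma$ is an open subset of their zero set, it has at most $(2R)^{2r}$ irreducible components. Assign each row to one component that contains its point. This defines at most $N_0$ row classes.

Define sets $Z'_\tau$ and column classes in the same way, using the support $\tau$ of $f^n(y)$, the point $(f^n(y),g^n(y))$ and the tensor $\beta\otimes\delta$.

If $\sigma\cap\tau=\emptyset$, then $h$ is zero on the pair of groups. Otherwise $h$ is positive there, and

$$(\alpha^{\top}M\beta)\,(\gamma^{\top}M'\delta)=1$$

for all their rows and columns. The left side is bilinear in $\alpha\otimes\gamma$ and $\beta\otimes\delta$. The identity therefore extends to the two affine hulls, and so holds on all of $Z_\sigma\times Z'_\tau$. Thus $\alpha^{\top}M\beta$ is an invertible regular function on each product of components, and it factors by Rosenlicht's theorem. Restricting to the actual rows and columns shows that $h$ has rank one on each pair of their classes. ∎

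By (4), we can take $N_0=(\ell+m)^{O(r^2)}$ at every gate.

## 6 Compiling Circuits for Reverse-MAP

Lemma 2 does not yet give a circuit. It partitions exponentially large sets, and the partitions at different gates need not be compatible. We now compute compatible partitions from the mere existence of these.

**A Linear Test for Rank One.** Define vectors in $\mathbb Q^{r^2}$ by

$$\psi_n(x)=f_n(x)\otimes g_n(x),\qquad \chi_n(y)=f^n(y)\otimes g^n(y).$$

For each element $(n_1,n_2)$ of $n$, the vector $\psi_n(x_1x_2)$ is a bilinear function of $\psi_{n_1}(x_1)$ and $\psi_{n_2}(x_2)$. Likewise, $\chi_{n_1}(x_2y)$ is a bilinear function of $\psi_{n_2}(x_2)$ and $\chi_n(y)$. These functions are the tensor products of the corresponding maps for $f$ and $g$.

Consider the four-linear form

$$\Delta(\psi,\psi',\chi,\chi')=\sum_{i,j,k,l}\psi_{ij}\,\psi'_{kl}\,\big(\chi_{il}\chi'_{kj}-\chi'_{il}\chi_{kj}\big).$$

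On the vectors of rows $x,x'$ and columns $y,y'$, its value is

$$f(x,y)f(x',y')\,g(x,y')g(x',y)-f(x,y')f(x',y)\,g(x,y)g(x',y').$$

This vanishes on a block where $h$ is zero. On a block where $h$ is positive, it vanishes identically exactly when $h$ has rank one. By multilinearity, its vanishing depends only on the spans of the block's vectors $\psi$ and $\chi$. We can therefore work with subspaces in place of classes.

**Merging Subspaces.** Fix an integer $N\ge2$. For $P\subseteq\mathbb Q^k$, let $\mathrm{cl}(P)$ be the intersection of all unions of $N$ linear subspaces that contain $P$. This operator is monotone and idempotent. We will merge subspaces only inside this closure, so that every merge is compatible with every cover by $N$ subspaces, including covers we do not know.

We need one elementary fact.

> (∗) If a polynomial map sends a rational vector space into a finite union of subspaces, then it sends the space into one of them.

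Otherwise, for each subspace we could choose a linear form that vanishes on it but not on the image. Composing these forms with the map would give nonzero polynomials whose product is zero.

**Lemma 3.** *Let $\mu$ be bilinear, and let $V\subseteq\mathrm{cl}(P)$ and $V'\subseteq\mathrm{cl}(P')$ be subspaces. Then the span of $\mu(V\times V')$ lies in $\mathrm{cl}(\mu(P\times P'))$.*

*Proof.* Let $Z$ be a union of $N$ subspaces that contains $\mu(P\times P')$. For $p'\in P'$, the set $\{v:\mu(v,p')\in Z\}$ is a union of $N$ subspaces containing $P$, so it contains $V$. Then, for $v\in V$, the set $\{v':\mu(v,v')\in Z\}$ is such a union containing $P'$, so it contains $V'$. Thus $\mu(V\times V')\subseteq Z$. By (∗), the image lies in one subspace of $Z$, and so does its span. ∎

The next lemma adapts the kernelization rule for geometric covering problems (Langerman and Morin 2005).

**Lemma 4.** *A list of $T$ subspaces of $\mathbb Q^k$, with union $P$, can be reduced to a list of at most $N^k$ subspaces whose union contains $P$ and lies in $\mathrm{cl}(P)$. Each new subspace is a sum of old ones, and each old subspace lies in a new one. The reduction takes $(T+1)^{O(k)}$ linear-algebra operations in $\mathbb Q^k$.*

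*Proof.* Call $V$ *crowded* if it is a sum of members of the list and contains more than $N^{\dim V}$ members, counting repetitions. While the list has more than $N^k$ members, the sum of all members is crowded. Choose a crowded $V$ of least dimension, and replace all members contained in it by $V$. This shortens the list.

We check that every union $Z_1\cup\dots\cup Z_N$ of subspaces that contains the current members also contains $V$. This is clear if $V=0$. Otherwise, each member lies in some $Z_i$ by (∗). So one $Z_i$ contains more than $N^{\dim V-1}$ of the members inside $V$. If their sum were a proper subspace of $V$, it would be crowded, contrary to the choice of $V$. Hence $V\subseteq Z_i$. By induction, the list stays inside $\mathrm{cl}(P)$.

Every sum of members is a sum of at most $k$ members, so $V$ can be found by enumeration. There are fewer than $T$ steps. ∎

**The Two Passes.** We compute an *inside list* and an *outside list* of subspaces of $\mathbb Q^{r^2}$ at each gate. Each list is obtained by applying Lemma 4 to a set of candidates. For each candidate, we record one final subspace that contains it.

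1. *Bottom-up.* At an input gate, the inside candidates are the spans of the individual vectors $\psi_n(x)$. At an inner gate, there is one candidate for each element and each pair of inside subspaces of its two gates. It is the span of their image under the bilinear map for $\psi$.
2. *Top-down.* At the root, the only outside candidate is the span of $\chi$ of the empty context. At another gate $n_1$, consider each element of a parent $n$ that pairs $n_1$ with some gate $n_2$. There is one candidate for each inside subspace of $n_2$ and each outside subspace of $n$. It is the span of their image under the bilinear map for $\chi$.

By induction, Lemmas 3 and 4 give the following invariant for every inside subspace $V$ and outside subspace $W$ of a gate $n$:

$$V\subseteq\mathrm{cl}(\psi_n(\mathcal X_n)),\qquad W\subseteq\mathrm{cl}(\chi_n(\mathcal Y_n)).\tag{5}$$

We then test whether $\Delta$ vanishes on $V\times V\times W\times W$ for every such pair at every gate. It suffices to check basis vectors.

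**Lemma 5.** *The test succeeds whenever $N\ge N_0$.*

*Proof.* The spans of $\psi_n$ over the row classes of Lemma 2 are at most $N$ subspaces that cover $\psi_n(\mathcal X_n)$. By (5) and (∗), each inside subspace lies in one of them. Similarly, each outside subspace lies in the span of $\chi_n$ over one column class. The form $\Delta$ vanishes on each pair of classes, and hence on their spans. ∎

**Labels.** The recorded choices assign to each $x\in\mathcal X_n$, recursively, an inside subspace that contains $\psi_n(x)$. The *label* of $x$ consists of this subspace and the support of $f_n(x)$. In the same way, the label of a context $y$ consists of an outside subspace containing $\chi_n(y)$ and the support of $f^n(y)$. We identify a label with the set of instantiations or contexts that carry it.

All coefficients are nonnegative, so the support of a bilinear image is determined by the supports of its arguments. Hence, for a given element, the labels of $x_1$ and $x_2$ determine the label of $x_1x_2$. Likewise, the labels of $x_2$ and $y$ determine the label of $x_2y$.

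The two passes can therefore enumerate the labels that occur. They also keep a representative $x_A$ of each inside label $A$ and a representative $y_B$ of each outside label $B$. Each gate has at most $2^rN^{r^2}$ labels of each kind.

Call a pair $(A,B)$ *live* if its two supports intersect. On other pairs, $h$ is zero. If the test succeeds, then $h$ is positive of rank one on every live pair.

*Proof of Theorem 1.* Run the two passes for $N=2,4,8,\dots$ until the test succeeds. For each gate $n$ and live pair $(A,B)$, we build an AC node $[n,A,B]$ over the scope of $n$. Its value at $x$ will be $h(x,y_B)$ if $x\in A$, and zero otherwise.

At an input gate, set

$$[n,A,B]=\sum_{x\in A}h(x,y_B)\,\lambda_x .$$

At an inner gate, consider each element $(n_1,n_2)$ and each pair of inside labels $A_1,A_2$ that combine to $A$. Let $B_1$ be the outside label of $n_1$ determined by $A_2$ and $B$. Let $B_2$ be the outside label of $n_2$ determined by $A_1$ and $B$. Since $h(x_{A_1}x_{A_2},y_B)>0$, both $(A_1,B_1)$ and $(A_2,B_2)$ are live. Summing over all these choices, set

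$$[n,A,B]=\sum\frac{h(x_{A_1}x_{A_2},y_B)}{h(x_{A_1},y_{B_1})\,h(x_{A_2},y_{B_2})}\;[n_1,A_1,B_1]\;[n_2,A_2,B_2].\tag{6}$$

To verify (6), let $x_1\in A_1$ and $x_2\in A_2$. The context $x_2y_B$ has label $B_1$, and the context $x_{A_1}y_B$ has label $B_2$. Since $h$ has rank one on $A_1\times B_1$ and on $A_2\times B_2$,

$$\frac{h(x_1x_2,y_B)}{h(x_{A_1}x_2,y_B)}=\frac{h(x_1,y_{B_1})}{h(x_{A_1},y_{B_1})},\qquad
\frac{h(x_{A_1}x_2,y_B)}{h(x_{A_1}x_{A_2},y_B)}=\frac{h(x_2,y_{B_2})}{h(x_{A_2},y_{B_2})}.$$

Multiplying these identities shows, by induction, that the corresponding term of (6) equals $h(x_1x_2,y_B)$ on $A_1\times A_2$. The term is zero elsewhere. The sets $A_1\times A_2$ of the different terms partition $A$, so the node has the required value and its sum is deterministic.

The output is the sum of the nodes of the root gate, which have disjoint supports. If there are none, $h$ is zero and we output the zero circuit. Decomposability and smoothness hold because $[n,A,B]$ mentions exactly the scope of $n$. One maximization pass then yields an optimal unit.

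It remains to bound the cost. By Lemma 5, the search stops with $N\le2N_0=(\ell+m)^{O(r^2)}$. The AC has size $O(\ell\,(2^rN^{r^2})^3)=(\ell+m)^{O(r^4)}$. Each candidate list has $O(\ell N^{2r^2})$ members, so each use of Lemma 4 takes $(\ell+m)^{O(r^6)}$ operations.

Every subspace can be stored by a basis of actual vectors $\psi_n(x)$ or $\chi_n(y)$, because the bilinear maps send pairs of actual vectors to actual vectors. The entries of these vectors have $O(\ell)$ bits, as do the parameters in (6) and the values in the maximization pass. The time bound therefore holds for bit operations. ∎

## 7 When Circuits Can Be Divided

Huang and Darwiche (2024) asked when a circuit for a quotient can be obtained efficiently, and showed that a shared deterministic structure suffices. For bounded width, we can give necessary and sufficient conditions for a small circuit to exist.

Following the distinction in Darwiche (2021), a *lookup circuit* is one that merely computes the values of a factor. We allow any circuit of sums and products over indicators and rational constants of either sign, with no structural requirement. Its *length* includes the bits of its constants.

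**Theorem 2.** *Consider a family of instances of fixed width, and let "polynomial" mean polynomial in the length of the instance. The following are equivalent:*

- *(a1) $h$ has lookup circuits of polynomial length.*
- *(a2) Polynomially many primes divide the denominators of $h$.*
- *(a3) $h$ has decomposable and smooth circuits of polynomial length, with rational constants of either sign.*

*The following are also equivalent:*

- *(b1) Both $h$ and $h^\dagger$ have lookup circuits of polynomial length.*
- *(b2) The multiplicative rank of $h$ is polynomial.*
- *(b3) $h$ has deterministic, decomposable and smooth ACs of polynomial size.*

*Proof.* A prime in the denominator of a value of a lookup circuit must divide the denominator of one of its constants. So (a1) implies (a2). Clearly (a3) implies (a1).

Assume (a2). Then $h$ has a common denominator $D$ of polynomial bit length, so by Lemma 1 it has polynomial rank at every gate. Choose rows $I_n\subseteq\mathcal X_n$ that form a basis of the row space at gate $n$. Let $\xi_n(x)$ be the coordinates of row $x$ in this basis, with $\xi_n(x)=0$ for $x\notin\mathcal X_n$.

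Suppose $x_1x_2$ is accepted by the element $(n_1,n_2)$. Expanding $h(x_1x_2,y)$ first at $n_1$ and then at $n_2$ gives

$$\xi_n(x_1x_2)=\sum_{i\in I_{n_1}}\sum_{j\in I_{n_2}}\xi_{n_1}(x_1)_i\;\xi_{n_2}(x_2)_j\;\xi_n(ij).$$

The right side is zero for an element that does not accept the instantiation. Summing over elements thus gives a decomposable and smooth circuit for the vectors $\xi_n$. At the root, $h$ is a linear function of $\xi$. By Cramer's rule, the constants are ratios of minors of $Dh$ of polynomial order, or values of $h$, so they have polynomial bit length. This proves (a3).

For the second group, the argument for (a2), applied to $h$ and to $h^\dagger$, shows that (b1) bounds $\omega$. So (b1) implies (b2). Statements (b2) and (b3) are equivalent by Theorem 1 and Proposition 2. Finally, under (b2) the AC of Theorem 1 has polynomial length. Since it is deterministic, inverting its nonzero parameters gives a circuit for $h^\dagger$, as in the division theorem of Huang and Darwiche. This proves (b1). ∎

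The first equivalence is a counterpart, for circuit size, of the Hadamard quotient theorem for linear recurrences (van der Poorten 1988).

The second explains the role of determinism. Take $g=1$ on accepted units, so that $h=f$ already has a short lookup circuit. Then a factor of bounded width has a short circuit for its reciprocal exactly when it has a small deterministic AC. For these factors, no other kind of sum-product circuit makes reciprocals small in more cases.

## 8 Separations and Limits

The implementation of Huang and Darwiche (2024) uses *decision-ACs*. These are decomposable and smooth ACs whose sums have the form $\sum_i\lambda_{x_i}\,n_i$, for distinct values $x_i$ of one variable. Its division step produces a decision-AC for the objective. We first show that our compiler can be exponentially faster than any method of this form.

The next two examples have binary variables, $k\ge2$ uniform unit variables, a treatment $X$ and an outcome $Y$. The objective is the probability of being a responder, $h(\mathbf u)=\Pr(y_x,y'_{x'}\mid\mathbf u)$.

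**Proposition 3.** *There are SCMs of bounded treewidth, with length polynomial in $k$, on which the algorithm of Corollary 1 takes polynomial time, while every decision-AC for the objective has at least $2^{k-1}$ nodes.*

*Proof.* Let $p_1,\dots,p_k$ be the first $k$ primes, and let $C_i$ be independent coins with $\Pr(C_i=1)=1/p_i$. Starting from $P_0=0$ and $S_0=1$, define

$$P_i=P_{i-1}\oplus U_i,\qquad S_i=S_{i-1}\wedge(\neg U_i\vee C_i),\qquad Y=X\wedge(P_k\vee S_k).$$

The treewidth is bounded. We have $h(\mathbf u)=1$ if $\mathbf u$ has odd parity, and $h(\mathbf u)=\prod_ip_i^{-u_i}$ otherwise. So $m\le k$, and Theorem 1 gives the upper bound.

No restriction of $h$ factors over a partition of its free variables into two nonempty sets. To see this, take $U_i$ and $U_j$ on opposite sides and fix all other variables. Let $\kappa\le1$ be the product of $1/p_l$ over the variables $U_l$ fixed to one. In the remaining $2\times2$ table, one diagonal has product $1$ and the other has product $\kappa^2/(p_ip_j)<1$.

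Now follow a unit $\mathbf u$ down from the root of a decision-AC. We maintain that the current node computes a positive multiple of the restriction of $h$ by the decisions made so far. At a sum, follow the branch selected by $\mathbf u$. At a product, only one child can mention variables, by the preceding paragraph, and we follow that child. Stop when a single variable $U_j$ remains.

The ratio of the final node's values at $U_j=1$ and $U_j=0$ is either $1/\kappa$ or $\kappa/p_j$, with $\kappa$ defined as before. The primes other than $p_j$ in this ratio identify all the other values in $\mathbf u$. So at most two units reach each final node. ∎

Multiplicative rank also gives lower bounds against all the circuits of Proposition 2 at once. By Theorem 1, on instances of bounded width it proves a superpolynomial lower bound for deterministic ACs of the objective whenever one holds.

**Proposition 4.** *There are SCMs of bounded treewidth, with $O(k)$ variables and only fair coins, for which every circuit of the kinds in Proposition 2 has size $\Omega(2^k/k)$.*

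*Proof.* Let $Z_0=1$. Let a fair coin decide whether $Z_i$ copies $U_i$ or $Z_{i-1}$, and let $Y=X\wedge Z_k$. Then

$$h(\mathbf u)=2^{-k}\Big(1+\sum_i2^{i-1}u_i\Big).$$

This takes every value $j/2^k$ with $1\le j\le2^k$. So $m$ is the number of primes up to $2^k$, which is $\Omega(2^k/k)$. ∎

This objective is trivial to maximize. Multiplicative rank thus measures the cost of solving a problem by these circuits, and other methods may do better on particular inputs.

Finally, the exponent in Theorem 1 must grow with the width.

**Proposition 5.** *Under the Exponential Time Hypothesis, no algorithm maximizes the objective of every instance in time $(\ell+m)^{o(r/\log r)}$.*

*Proof.* Given a 3-CNF with $M$ clauses, let $f$ count the satisfied clauses and let $g=M$. Read the variables in order, using two coordinates per clause to record whether it has been satisfied. This is an instance with $r=2M$, $\ell=M^{O(1)}$ and $m\le M$. The stated running time would decide satisfiability in time $2^{o(M)}$, which contradicts the hypothesis (Impagliazzo, Paturi, and Zane 2001). ∎

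## 9 Conclusion

For inputs of bounded width with rational parameters, we have characterized the reach of deterministic circuits in unit selection. A small circuit exists exactly when the objective involves few primes, and this happens exactly when both the objective and its reciprocal have short lookup circuits. Whenever a small circuit exists, one can be compiled in polynomial time.

The exponent of the compiler is polynomial in the width, and hence exponential in the treewidth. We have not implemented it and do not claim that it is practical in this form. The gap between its exponent $O(r^6)$ and the conditional lower bound of Proposition 5 remains open.
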